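# When Asynchronous Sampling Forces Nonsmooth Feedback: Size-Independent Exponential Leader-Following Consensus over Jointly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical stabilizable linear agents that sample the sum of their neighbors' relative states at unrelated instants and exchange no messages. We seek one dynamic sampled-data law, periodic in each agent's own sample counter, that gives exponential leader-following consensus on all jointly connected digraphs with a given dwell time and in-degree bound, whatever their size. If the system matrix has no eigenvalue with positive real part, a globally Lipschitz law with a generalized hold achieves this. A law that is differentiable at the origin exists if and only if this spectral condition holds and the number of imaginary-axis eigenvalues is at most the rank of the input matrix. Under synchronous sampling, the rank condition is not needed. Thus, for double integrators and single-input harmonic oscillators, the problem remains solvable without a common clock, but only by nonsmooth feedback.

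## I. Introduction

The leader-following consensus problem asks a group of agents to track a leader by using information about their neighbors only. In a large network, links may be one-way and intermittent, the number of agents may be unknown, and the agents need not share a clock. For single integrators, none of this is an obstacle: one averaging rule works on all jointly connected digraphs, even with asynchronous updates [1]–[4].

For general linear agents, the results on jointly connected networks need more structure. Marginally stable agents were treated in [5] and some exponentially unstable agents in [6]. Both papers use continuous measurements and undirected links between followers, and the gain in [6] depends on the network size. Directed links were allowed in [7], provided that the agents are fully actuated or exchange controller states. On the negative side, fixed static gains for double integrators lose stability on growing directed rings [8].

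Sampling adds a further difficulty. Independent sampling was studied for double integrators in [9]. General linear agents were studied in [10], where the two ends of a link sample their relative state together. Liu and Huang [11] considered general linear followers with different sampling periods on directed networks. In the update [12], they pointed out that their argument requires synchronous sampling. They proved consensus for common aperiodic sampling instants, on digraphs that are connected at all times and share a diagonal Lyapunov matrix. This raises the question of whether synchrony is only a convenience of the proof, or whether it changes what feedback can achieve.

In this paper, we answer this question for exponential consensus by laws that know only a dwell time and an in-degree bound of the network. The laws may be dynamic, may use any hold function, and may vary periodically with the agent's own sample counter. Let $(A,B)$ be stabilizable, let $A$ have no eigenvalue with positive real part, and let $n_0$ be the number of its imaginary-axis eigenvalues. The conditions under which one law works on all such jointly connected digraphs are as follows.

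| Sampling | Linear or differentiable law | Lipschitz law |
|---|---|---|
| Synchronous | always | always |
| Asynchronous | if and only if $n_0\le\operatorname{rank}B$ | always |

The first row is elementary (Remark 4.1). Our contribution is the second row. First, Theorem 4.1 constructs the Lipschitz law, gives an explicit bound on the sampling intervals, and allows measurement noise. Second, Theorem 5.1 determines exactly when a differentiable law exists. Its obstruction persists for arbitrarily long dwell times and arbitrarily fast sampling, even if each follower has one neighbor and the clocks differ only in phase. It is reminiscent of Brockett's obstruction to smooth stabilization [13], although the plants here are linear.

Our law combines the generalized hold of [14] with the safe area of Byzantine agreement [15]. We apply the safe area to successive samples of one signal, treating the samples taken while a neighbor is steering as faulty.

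**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, $\operatorname{col}$ stacks vectors, and $\operatorname{conv}$ is the convex hull. Convolution is denoted by $*$, and $\hat h(s)=\int_0^\infty e^{-st}h(t)dt$. Eigenvalues are counted with algebraic multiplicity. The letter $c$ denotes positive constants that may change from line to line.

## II. Preliminaries and Problem Formulation

The leader and the $N$ followers are
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,\tag{1}$$
where $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. After removing redundant inputs, we take $\operatorname{rank}B=m\ge1$.

The network is a piecewise constant, right-continuous digraph $\bar{\mathcal G}_{\sigma(t)}$ on $\{0,\dots,N\}$ without self-loops. We write $j\in\bar{\mathcal N}_i(t)$ if $(j,i)$ is an edge at time $t$. Follower $i$ measures only
$$e_i(t)=\sum_{j\in\bar{\mathcal N}_i(t)}\big(x_j(t)-x_i(t)\big),\tag{2}$$
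and only at its own instants $t^i_k$, $k\in\mathbb Z$. These satisfy
$$0<\underline T\le t^i_{k+1}-t^i_k\le\bar T\tag{3}$$
and are otherwise arbitrary. We consider control laws of the form
$$\xi_i(t)=f^i_k\big(\xi_i(t_k^{i-}),e_i(t^i_k)\big),\qquad u_i(t)=U^i_k(t-t^i_k)\,\xi_i(t),\qquad t\in[t^i_k,t^i_{k+1}).\tag{4}$$
Here $\xi_i$ has any finite dimension, $f^i_k(0,0)=0$, and the hold functions $U^i_k$ are bounded and piecewise continuous. For some integer $q\ge1$, the pair $(f^i_k,U^i_k)$ depends on $(i,k)$ only through $k \bmod q$ and the last $q$ sampling intervals of follower $i$. The law is called *linear*, *differentiable* or *Lipschitz* if the maps $f^i_k$ are linear, differentiable at the origin, or uniformly globally Lipschitz, respectively.

**Remark 2.1.** Under (4), all followers run the same program. Each can measure elapsed time, but none knows when the others sample. The law of [12] is the case $\xi_i=e_i(t_k^i)$, $U^i_k=K$. The controller (4) is not required to be stable.

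**Assumption 2.1.** $(A,B)$ is stabilizable.

**Assumption 2.2.** The switching instants are at least $\tau$ apart, and each follower has at most $D$ neighbors at any time. There is $T_c\ge0$ such that, for every $t\ge0$, all nodes are reachable from node $0$ in the union of the digraphs over $[t,t+T_c]$.

Let $\bar x_i=x_i-x_0$ and $z=\operatorname{col}(\bar x_1,\dots,\bar x_N,\xi_1,\dots,\xi_N)$.

**Problem 2.1.** Given $A$, $B$, $\tau>0$ and an integer $D\ge1$, find $\underline T\le\bar T$ and a law (4) with the following property. For every $N$, every network satisfying Assumption 2.2, and all sampling instants satisfying (3), there are $c,\lambda>0$ such that every solution obeys
$$\|z(t)\|\le ce^{-\lambda t}\|z(0)\|,\qquad t\ge0.\tag{5}$$

The constants in (5) may depend on the network. The law may not depend on $N$ or $T_c$.

## III. Three Technical Lemmas

The first lemma finds a convex combination of good data without knowing which data are bad. For $p=(p_1,\dots,p_R)\in(\mathbb R^n)^R$ and an integer $0\le b<R$, define the safe area [15]
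$$\mathcal S_b(p)=\bigcap_{|\mathcal I|=b}\operatorname{conv}\{p_l:l\notin \mathcal I\}.$$

**Lemma 3.1.** If $R>(n+1)b$, then $\mathcal S_b(p)\ne\emptyset$. If $R>(2^nn+1)b$, there is a globally Lipschitz map $\phi$ with $\phi(p)\in\mathcal S_b(p)$ for all $p$.

*Proof:* Any $n+1$ of the convex hulls omit at most $(n+1)b<R$ indices, so they share some $p_l$. As in [15], Helly's theorem gives the first claim.

For the second, we use the finiteness principle of Fefferman and Shvartsman [16]. It states that a map from a metric space to the nonempty compact convex subsets of $\mathbb R^n$ has a Lipschitz selection if its restriction to every set of at most $2^n$ points has a $1$-Lipschitz selection.

Take $p^1,\dots,p^k$ with $k\le2^n$, and put $\mathbf p_l=\operatorname{col}(p^1_l,\dots,p^k_l)$. The first claim, in dimension $nk$, gives a point $\operatorname{col}(v^1,\dots,v^k)\in\mathcal S_b(\mathbf p)$. Then $v^i\in\mathcal S_b(p^i)$. All the $v^i$ are convex combinations with the same weights, so $\|v^i-v^j\|\le\max_l\|p^i_l-p^j_l\|$. Hence the principle applies. $\square$

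The second lemma is a quantitative form of the asynchronous agreement theorem [3, Sec. 7.3].

**Lemma 3.2.** Let $w_0\equiv0$, and let $w_1,\dots,w_N$ be piecewise constant, right-continuous vector functions on $[t_*-\Delta,\infty)$. Suppose that, after $t_*$, each $w_i$ changes only at update instants that are at least $\delta>0$ apart, and that at these instants
$$w_i(t)=\gamma_{ii}(t)w_i(t^-)+\sum_{j\ne i}\gamma_{ij}(t)w_{ij}(t)+\omega_i(t).\tag{6}$$
Here $\gamma_{ij}\ge0$, $\sum_{j=0}^N\gamma_{ij}=1$, $\gamma_{ii}\ge\frac12$, and $w_{ij}(t)\in\operatorname{conv}\{w_j(s):t-\Delta\le s<t\}$. Let $0<\kappa\le\frac12$. Suppose that, for each $t\ge t_*$, all nodes are reachable from $0$ along edges $(j,i)$ that have $\gamma_{ij}\ge\kappa$ at some update in $(t,t+\Lambda]$. Put
$$L_0=N(\Lambda+\Delta),\qquad \varepsilon=\kappa2^{-L_0/\delta},\qquad \lambda_*=\varepsilon^N/L_0.\tag{7}$$
Then, for any norm $|\cdot|$, the function $W(t)=\max_i\sup_{[t-\Delta,t]}|w_i|$ satisfies
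$$W(t)\le2e^{-\lambda_*(t-t_*)}W(t_*)+2\sum_{j,t'}e^{-\lambda_*(t-t')}|\omega_j(t')|,\tag{8}$$
where the sum runs over the updates in $(t_*,t]$.

*Proof:* First let $\omega=0$. Then $W$ is nonincreasing. Fix $t$ and put $s_l=t+l(\Lambda+\Delta)$. We claim that, for $l=0,\dots,N$, some $l+1$ nodes, including node $0$, satisfy $|w_j|\le(1-\varepsilon^l)W(t)$ on $[s_l-\Delta,t+L_0]$.

This is clear for $l=0$. Given such a set with $l<N$, some edge $(j,i)$ leaves it and has $\gamma_{ij}(t')\ge\kappa$ at some $t'\in(s_l,s_l+\Lambda]$. Hence $W(t)-|w_i(t')|\ge\kappa\varepsilon^lW(t)$. Node $i$ makes at most $L_0/\delta$ further updates up to time $t+L_0$, and each at most halves this margin. So $i$ can be added to the set.

Thus $W(t+L_0)\le(1-\varepsilon^N)W(t)$, which gives (8). For general $\omega$, freeze all convex weights at their values along the given solution. Then (6) is linear, and (8) follows by superposition. $\square$

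The third lemma underlies the negative result. For a set $\Omega$ of real $d\times d$ matrices, let $\Sigma(\Omega)$ be the smallest set that contains $0$ and $I$ and is closed under the operations
$$(M,M')\mapsto M+\Psi(M'-M),\qquad\Psi\in\Omega.\tag{9}$$

**Lemma 3.3.** If the trace is bounded on $\Sigma(\Omega)$, then $\Omega$ is simultaneously triangularizable.

*Proof:* Write $\Sigma=\Sigma(\Omega)$. It contains $\Omega$. It is closed under products, by induction on the construction of the left factor. So its span $\mathfrak A$ is the unital algebra generated by $\Omega$. Take a maximal chain of $\mathfrak A$-invariant subspaces, and let $V$ be the quotient of two consecutive members. Then $\mathfrak Av=V$ for every nonzero $v\in V$. We must show that $\dim V=1$.

Choose a basis $M_1,\dots,M_k$ of $\mathfrak A$ in $\Sigma$. The linear map $X\mapsto(\operatorname{tr}XM_l)_{l\le k}$ on $\mathfrak A$ is bounded on $\Sigma$. Let $X$ lie in its kernel. For every $Y\in\mathfrak A$, all positive powers of $YX$ have zero trace, so $YX$ is nilpotent. Then $X$ acts as zero on $V$, because $Xv\ne0$ would give $YXv=v$ for some $Y$. Hence the action on $V$ factors through this linear map, and $\Sigma$ is bounded on $V$.

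Fix a nonzero $v\in V$, and let $C$ be the closed convex hull of $\Sigma v$. It is compact, contains $0$ and spans $V$, so it has interior points. By (9),
$$x+\Psi(x'-x)\in C\qquad\text{for all }x,x'\in C,\ \Psi\in\Omega.$$
Let $x$ be a boundary point nearest to some interior point. A ball in $C$ touches the boundary at $x$, so the supporting functional $p$ at $x$ is unique up to a positive factor. The inclusion above gives $p\Psi(x'-x)\le0$ for all $x'\in C$. Therefore $p\Psi$ is a multiple of $p$ for every $\Psi\in\Omega$. So $\ker p$ is invariant, and $\dim V=1$. $\square$

**Remark 3.1.** The trace argument is standard for matrix semigroups [17]. Convex bodies invariant under Minkowski sums of linear images were used by Protasov [18] to study averaged joint spectral radii.

## IV. Nonsmooth Feedback Case

In this section, we solve Problem 2.1 without a rank condition. In suitable coordinates, $A=\operatorname{diag}(A_+,A_-)$ and $B=\operatorname{col}(B_+,B_-)$, where $A_-$ is Hurwitz and $(A_+,B_+)$ is controllable. The second part of $\bar x_i$ is a stable system driven by $u_i$, so it suffices to design the law for the first part. We therefore take $(A,B)$ to be controllable in this section.

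Define
$$\Gamma(s)=B^Te^{-A^Ts}\Big(\int_0^{\underline T}e^{-At}BB^Te^{-A^Tt}dt\Big)^{-1},\qquad 0\le s<\underline T,$$
and $\Gamma(s)=0$ for $s\ge\underline T$. Then $\int_0^{\underline T}e^{-As}B\Gamma(s)ds=I$. Choose integers $R,q$ and sampling bounds such that
$$R>2D(n+1),\qquad q\ge1+(R-1)\bar T/\underline T,\qquad \bar T\le\frac{\tau}{q+R}.\tag{10}$$
This is possible for any prescribed ratio $\bar T/\underline T$.

Let $\phi(p)$ be any point of $\mathcal S_{2D}(p)$. One can be found by linear programming. For $t\in[t^i_k,t^i_{k+1})$, set $u_i(t)=0$ if $q\nmid k$, and otherwise
$$u_i(t)=\frac1{2D}\Gamma(t-t^i_k)\phi(p),\qquad p_l=e^{A(t^i_k-t^i_{k-l+1})}e_i(t^i_{k-l+1}),\quad l=1,\dots,R.\tag{11}$$
This law has the form (4) with $\xi_i=\operatorname{col}(p_1,\dots,p_R,\phi(p))$. By Lemma 3.1, it can be made Lipschitz if $R>2D(2^nn+1)$.

Let $\lambda_*>0$ be given by (7) with
$$\kappa=\frac1{2D},\qquad\delta=q\underline T,\qquad\Delta=R\bar T,\qquad\Lambda=T_c+2(q+R)\bar T.\tag{12}$$

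**Theorem 4.1.** Let Assumptions 2.1 and 2.2 and conditions (3) and (10) hold, and let all eigenvalues of $A$ have real part less than $\lambda_*$. Suppose that each sample of $e_i$ carries an error of norm at most $\bar\nu\ge0$. Then, under (11),
$$\|z(t)\|\le ce^{-\lambda t}\|z(0)\|+c\bar\nu,\tag{13}$$
where $c,\lambda>0$ do not depend on the sampling instants or on $\bar\nu$. In particular, if $A$ has no eigenvalue with positive real part, then Problem 2.1 is solved by a Lipschitz law.

*Proof:* Call the open intervals $(t^i_k,t^i_k+\underline T)$ with $q\mid k$ the *maneuvers* of follower $i$. Between maneuvers, $e^{-At}\bar x_i(t)$ is constant, and we let $w_i(t)$ be this constant. From the starting instant of a maneuver onward, we let $w_i(t)$ be the value reached at its end. Then $w_i$ is piecewise constant, with updates
$$w_i(t^i_k)=w_i(t_k^{i-})+\frac1{2D}e^{-At^i_k}\phi(p),\qquad q\mid k.\tag{14}$$
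Put $t_*=R\bar T$. Since $\|\phi(p)\|\le\max_l\|p_l\|$, we have $\|z\|\le c(\|z(0)\|+\bar\nu)$ on $[0,t_*]$.

First, we count the bad samples. Consider an update at $t^i_k>t_*$. Its samples are taken at $s_l=t^i_{k-l+1}$, in the window $[s_R,s_1]$, whose length is at most $(R-1)\bar T$. Follower $i$ does not maneuver in this window, since $q\ge R$. Call $s_l$ *bad* if it lies in a maneuver of some $j\in\bar{\mathcal N}_i(s_l)$, and *good* otherwise.

The maneuvers of any follower are separated by at least $(q-1)\underline T\ge(R-1)\bar T$. So at most one of them meets the window, and it contains at most one $s_l$. The window contains at most one switching instant, so at most $2D$ agents are neighbors of $i$ during it. Hence at most $2D$ samples are bad.

Second, we put (14) into the form (6). By the definition of $\mathcal S_{2D}$, we have $\phi(p)=\sum_l\beta_lp_l$ with convex weights supported on the good samples. At a good sample, $e^{-As_l}\bar x_j(s_l)=w_j(s_l^-)$ for each neighbor $j$. Therefore
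$$w_i(t^i_k)=w_i(t_k^{i-})+\frac1{2D}\sum_l\beta_l\sum_{j\in\bar{\mathcal N}_i(s_l)}\big(w_j(s_l^-)-w_i(t_k^{i-})\big)+\omega_i(t^i_k),$$
where $\|e^{At^i_k}\omega_i(t^i_k)\|\le c\bar\nu$. This is (6). Moreover, $\gamma_{ij}=1/(2D)$ whenever $j$ is a neighbor throughout the window.

Third, we check connectivity. Let $\tau_0=(q+R)\bar T\le\tau$. An edge that is present at some time in $[t+\tau_0,t+\tau_0+T_c]$ is present on an interval of length $\tau_0$ inside $(t,t+\Lambda]$. Such an interval contains a whole window of every follower. So Lemma 3.2 applies with (12).

Finally, choose $a<\lambda_*$ with $\|e^{As}\|\le ce^{as}$ for $s\ge0$. For each fixed $t$, apply (8) in the norm $|v|=\|e^{At}v\|$. This gives
$$\|e^{At}w_i(t)\|\le ce^{-(\lambda_*-a)t}\|z(0)\|+c\bar\nu.$$
By (14), the inputs satisfy a bound of the same form. Hence so do the states $\bar x_i$ and the stored samples, which proves (13). $\square$

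**Corollary 4.1.** Fix any stabilizable $(A,B)$, together with $N$, $D$, $\tau$ and the ratio $\bar T/\underline T$. For all sufficiently small $\bar T$, the law (11) gives (13) on every network with $N$ followers that satisfies Assumption 2.2 with $T_c=0$.

*Proof:* With $R$ and $q$ fixed, (7) and (12) show that $\lambda_*$ is a positive constant divided by $\bar T$. $\square$

Thus, for digraphs that are connected at all times, both the synchrony and the common diagonal matrix of [12] can be dropped. The price is a dwell time and a different control law.

**Remark 4.1.** If all followers have the same sampling instants, then no sample is bad. The proof then works with $R=q=1$, $\phi(p_1)=p_1$ and $\bar T\le\tau/2$. Hence a *linear* law solves the synchronous version of Problem 2.1 for every stabilizable pair with no eigenvalue of positive real part.

**Remark 4.2.** The degree bound is unnecessary if a follower can measure each $x_j-x_i$ separately and tell its neighbors apart. It then takes a point of $\mathcal S_1$ for each neighbor present at all $R$ samples, and steers by half the average of these points (by zero if there are none). The same proof applies with $\kappa=1/(2N)$.

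## V. Smooth Feedback Case

In this section, we determine when the nonsmooth map $\phi$ can be avoided.

**Theorem 5.1.** Under Assumption 2.1, for any $\tau>0$ and $D\ge1$, the following are equivalent.

(a) Problem 2.1 is solvable by a linear law.

(b) Problem 2.1 is solvable by a differentiable law.

(c) $A$ has no eigenvalue with positive real part, and $n_0\le\operatorname{rank}B$.

Moreover, suppose that (c) fails. Then, for every differentiable law and every $T\in[\underline T,\bar T]$, local exponential stability fails on some periodic network satisfying Assumption 2.2 in which each follower has exactly one neighbor at all times and samples with period $T$.

Clearly (a) implies (b). Subsection A shows that (c) implies (a). Subsections B–D prove the last statement, which shows that (b) implies (c).

### A. Sufficiency

Let $\mathcal X_0$ and $\mathcal X_-$ be the center and stable subspaces of $A$, and let $\Pi$ project onto $\mathcal X_-$ along $\mathcal X_0$. Choose coordinates in which $B=\operatorname{col}(I_m,0)$, and partition $A$ accordingly. By the PBH test, $(A_{22},A_{21})$ is stabilizable. So $A_{22}-A_{21}J$ is Hurwitz for all $J$ in a nonempty open set.

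The kernels of the corresponding matrices $F=[I_m\ \ J]$ form an open set of $(n-m)$-dimensional subspaces. Since $n_0\le m$, we can choose $F$ to be injective on $\mathcal X_0$. Define $S\in\mathbb R^{m\times m}$ by $SF=FA$ on $\mathcal X_0$ and $S=0$ on a complement of $F\mathcal X_0$. Then $e^{\pm St}$ grows at most polynomially, and $E=FA-SF$ satisfies $E=E\Pi$.

Take $\bar T\le\tau$. With $\eta_i\in\mathcal X_-$, use on $[t^i_k,t^i_{k+1})$ the law
$$u_i=v_i-E\eta_i,\qquad\dot\eta_i=A\eta_i+\Pi Bu_i,\qquad v_i(t)=\frac{e^{S(t-t^i_k)}Fe_i(t^i_k)}{2D\bar T}.$$
It is a linear law (4) with $\xi_i=\operatorname{col}(\eta_i(t^i_k),e_i(t^i_k))$. The error $\tilde\eta_i=\Pi\bar x_i-\eta_i$ decays exponentially, and $y_i=F\bar x_i$ obeys $\dot y_i=Sy_i+v_i+E\tilde\eta_i$. Using the moving frame of [7], put $\zeta_0=0$ and
$$\zeta_i(t)=e^{-St}y_i(t)+\int_t^\infty e^{-Ss}E\tilde\eta_i(s)ds.$$
On $[t^i_k,t^i_{k+1}]$, the function $\zeta_i$ is affine. Up to an exponentially decaying term, its slope is
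$$\frac1{2D\bar T}\sum_{j\in\bar{\mathcal N}_i(t_k^i)}\big(\zeta_j(t^i_k)-\zeta_i(t^i_k)\big).$$

Set $w_i(t)=\zeta_i(t^i_{k+1})$ on $[t^i_k,t^i_{k+1})$. Then Lemma 3.2 applies with $\Delta=2\bar T$, $\delta=\underline T$, $\kappa=\underline T/(2D\bar T)$, $\Lambda=T_c+2\tau$ and exponentially decaying $\omega$. So $y_i$ decays exponentially. The last $n-m$ components of $\bar x_i$ are driven by $y_i$ through the Hurwitz matrix $A_{22}-A_{21}J$. Hence $\bar x_i$ and $\eta_i$ decay exponentially, and (5) holds.

### B. Averaging over the Clock Phases

From now on, suppose that a differentiable law satisfies (5), for small $z(0)$, on all the networks in the last statement of the theorem. We will derive (c).

The map $z(0)\mapsto z(t)$ is a finite composition of maps that are differentiable at the origin. Its derivative is the transition matrix under the linearized law, which therefore also satisfies (5). So we may assume that the law is linear.

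Let $\Theta=qT$. A follower has *phase* $\theta$ if its sampling instants are $t_k=\theta+kT$. Fix an integer $n_1$ with $(n_1-1)T\ge\tau$. A *cell* is a directed chain of $n_1$ followers of equal phase. Its input $r$ is the state of the neighbor of the first follower, and its output is the state of the last follower.

A cell attached to the leader is one of our networks, so a cell is an exponentially stable periodic linear system. For an input with at most polynomial growth as $t\to-\infty$, it has a unique solution on $\mathbb R$ with such growth. The output of this solution is
$$\sum_{k\in\mathbb Z}h_k(t-t_k)\,r(t_k),\qquad h_{k+q}=h_k.\tag{15}$$
The $n\times n$ kernels satisfy $\dot h_k=Ah_k+Bv_k$, where $h_k$ and the $m\times n$ functions $v_k$ decay exponentially. A sample affects only later values of a follower's state, so it takes one period to pass each link of the chain. Hence $h_k=0$ on $(-\infty,\tau]$.

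The average of (15) over $\theta\in[0,\Theta)$ is $h*r$, where $h=\Theta^{-1}\sum_{k=0}^{q-1}h_k$. The columns of $(sI-A)\hat h(s)$ lie in the range of $B$, so
$$\operatorname{rank}\hat h(s)\le m.\tag{16}$$
If $r=e^{At}v$, the cell has a solution in which every follower equals $r$ and every controller state is zero. Therefore
$$h*(e^{At}v)=e^{At}v\tag{17}$$
for all $v$ in the spectral subspace of $A$ belonging to the closed right half-plane.

A *template* is a piecewise constant, right-continuous family of maps $\pi_t:\{1,\dots,N_0\}\to\{0,\dots,N_0\}$, $t\in\mathbb R$, whose period $L$ is a multiple of $\Theta$. We say that node $a$ *follows* $\pi_t(a)$, and we allow $\pi_t(a)=a$. We require dwell time $\tau$, and that all nodes be reachable from $0$ in the union over a period. The averaged equations of the template are
$$x_a=h*r_a,\qquad r_a(t)=x_{\pi_t(a)}(t),\qquad x_0=0.\tag{18}$$

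**Lemma 5.1.** For no template does (18) have a nonzero continuous complex solution on $\mathbb R$ with $x(t+L)=\mu x(t)$ and $|\mu|>1$.

*Proof:* Let $\mathcal H$ be the Sobolev space $H^1$ of $L$-periodic functions with values in $\mathbb C^{nN_0}$. For $\operatorname{Re}s>0$, define
$$(K_\theta(s)\psi)_a(t)=\sum_ke^{-s(t-t_k)}h_k(t-t_k)\,\psi_{\pi_{t_k}(a)}(t_k),\qquad t_k=\theta+kT,$$
with $\psi_0=0$. This operator has rank at most $R_0=nN_0L/T$, and it is analytic in $s$ in trace norm. It is piecewise continuous in $\theta$ in that norm, because point evaluations and translates depend continuously on their parameter in $\mathcal H$. Since $h_k=0$ on $[0,\tau]$, it tends to zero as $s\to+\infty$, uniformly in $\theta$.

Fix phases $\theta_1,\dots,\theta_J$, and put $\mathcal K(s)=K_{\theta_J}(s)\cdots K_{\theta_1}(s)$. Build a network from cells $(a,j)$ of phase $\theta_j$, with $j$ taken modulo $J$. The input of $(a,j)$ is the output of $(\pi_t(a),j-1)$, or the leader's state if $\pi_t(a)=0$. Paths from node $0$ in the template lift to this network, so it satisfies Assumption 2.2. Each follower has exactly one neighbor.

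A nonzero fixed vector $\psi$ of $\mathcal K(s)$ would give an unbounded solution of this network, with output $e^{st}\psi(t)$ in layer $J$. So $1$ is not an eigenvalue of $\mathcal K(s)$. Repeating the list of phases shows that no root of unity is an eigenvalue.

Now apply Hurwitz's theorem to $s\mapsto\det(I-\gamma\mathcal K(s))$, which tends to $1$ as $s\to+\infty$. Since roots of unity are dense in the unit circle, $\mathcal K(s)$ has no eigenvalue on that circle for $\operatorname{Re}s>0$. By continuity from large real $s$, all its eigenvalues lie inside the circle. Thus $|\operatorname{tr}\mathcal K(s)|\le R_0$.

Let $\bar K(s)=\Theta^{-1}\int_0^\Theta K_\theta(s)d\theta$. Averaging over $\theta_1,\dots,\theta_J$ independently gives $|\operatorname{tr}\bar K(s)^J|\le R_0$ for every $J\ge1$. The expansion of the Fredholm determinant [19],
$$\det(I-\gamma\bar K(s))=\exp\Big(-\sum_{J\ge1}\frac{\gamma^J}{J}\operatorname{tr}\bar K(s)^J\Big),$$
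therefore extends from small $\gamma$ to all $|\gamma|<1$, and the determinant is nonzero there. Letting $\gamma\to1$ and using Hurwitz's theorem again, we find that $I-\bar K(s)$ is invertible for $\operatorname{Re}s>0$.

A solution as in the statement is locally Lipschitz. With $\mu=e^{sL}$, it would give the fixed vector $e^{-st}x(t)$ of $\bar K(s)$, a contradiction. $\square$

### C. Templates That Evaluate Matrix Formulas

If $A$ is Hurwitz, then (c) holds. Otherwise, by (17), each eigenvalue of $A$ in the closed right half-plane is a zero of $\det(I-\hat h)$. On a slightly larger half-plane, $\hat h$ is analytic and $O(1/|s|)$, so the zeros there are finite in number. Let $\alpha\ge0$ be their largest real part, and put $h_\alpha(t)=e^{-\alpha t}h(t)$. Choose $\epsilon>0$ such that $h_\alpha=O(e^{-3\epsilon t})$ and all zeros of $\det(I-\hat h_\alpha)$ with $\operatorname{Re}s\ge-2\epsilon$ lie on the imaginary axis.

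We first describe a node that follows itself. The resolvent kernel $g=h_\alpha+h_\alpha*g$ has transform $\hat h_\alpha+(I-\hat h_\alpha)^{-1}\hat h_\alpha^2$. The second term is $O(|s|^{-2})$. Moving its inversion contour to $\operatorname{Re}s=-2\epsilon$ gives
$$g(t)=g_0(t)+O(e^{-2\epsilon t}),\qquad g_0(t)=\sum_{\operatorname{Re}s=0}\operatorname{Res}\ e^{st}(I-\hat h_\alpha(s))^{-1}.$$
Let $\mathcal Y$ be the space of real solutions of $y=h_\alpha*y$ on $\mathbb R$ that are exponential polynomials with imaginary exponents. The residue formula shows that $\mathcal Y$ contains the columns of $g_0$.

Let $\mathcal B$ be the Banach space of histories $\varphi:(-\infty,0)\to\mathbb R^n$ with norm $\operatorname{ess\,sup}e^{\epsilon t}\|\varphi(t)\|$. Continue $\varphi$ to a function $r$ that satisfies $r=h_\alpha*r$ for $t\ge0$. Then $r=\chi+g*\chi$ on $[0,\infty)$, where
$$\chi(t)=\int_{-\infty}^0h_\alpha(t-t')\varphi(t')dt'=O(e^{-3\epsilon t})\|\varphi\|$$
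for $t\ge0$, and $\chi=0$ for $t<0$. Define $P\varphi=g_0*\chi\in\mathcal Y$. Then $P$ is bounded, has finite rank, and
$$\|r(t)-(P\varphi)(t)\|\le ce^{-\epsilon t}\|\varphi\|,\qquad t\ge0.\tag{19}$$
If $\varphi$ is the history of some $y\in\mathcal Y$, then $y-P\varphi$ is a decaying element of $\mathcal Y$, so it is zero. Hence $\mathcal Y$ is the range of $P$ and has finite dimension $d\ge1$. Write the time shifts on $\mathcal Y$ as $(e^{Qt}y)(\cdot)=y(t+\cdot)$. The eigenvalues of $Q$ are imaginary.

Next, let $y_+$ equal $y$ on $[0,\infty)$ and zero elsewhere. For $t\ge0$, define $\Psi(t):\mathcal Y\to\mathcal Y$ by
$$\Psi(t)y=e^{-Qt}P\big[(h_\alpha*y_+)(t+\cdot)\big].\tag{20}$$
This is the limiting motion of a node that follows the signal $h_\alpha*y_+$ until time $t$ and follows itself afterward. The history in (20) is zero for $t\le\tau$, and it differs from $y(t+\cdot)$ by $O(e^{-\epsilon t})$ in $\mathcal B$. Therefore
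$$\Psi(t)=0\quad\text{for }t\le\tau,\qquad\lim_{t\to\infty}\Psi(t)=I.\tag{21}$$
Set $\Omega=\{e^{-Q\sigma}\Psi(t)e^{Q\sigma}:\sigma\in\mathbb R,\ t\ge\tau\}$.

**Lemma 5.2.** Let $M\in\Sigma(\Omega)$ have nonzero trace. There are templates with arbitrarily large $L$ for which (18), with $h_\alpha$ in place of $h$, has a nonzero continuous solution on $\mathbb R$ with $x(t+L)=\mu x(t)$ and $|\mu|\ge|\operatorname{tr}M|/(4d)$.

*Proof:* By (9), we can write $M=M_G$ with $G\ge2$, where $M_0=0$, $M_1=I$, and
$$M_l=M_{a_l}+e^{-Q\sigma_l}\Psi(\tau_l)e^{Q\sigma_l}(M_{b_l}-M_{a_l}),\qquad l=2,\dots,G.\tag{22}$$
Here $a_l,b_l<l$ and $\tau_l\ge\tau$. Let $M_l(\ell)$ be defined by the same recursion with each $\sigma_l$ replaced by $s_l=l\ell+\sigma_l$.

*Step 1: the template.* Let $\ell$ be a large multiple of $\Theta$, and let $L=(G+2)\ell$. Use the nodes $1,\dots,G$ and $2',\dots,G'$, with the following schedule on $[0,L)$.

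- Node $1$ follows itself until $L-\ell$, and then follows node $G$.
- Node $l'$ follows $a_l$ on $[\ell,s_l)$, follows $b_l$ on $[s_l,L-\ell)$, and follows node $0$ otherwise.
- Node $l\ge2$ follows node $0$ on $[0,\ell)$, follows $l'$ on $[\ell,s_l+\tau_l)$, and then follows itself.

For large $\ell$, the switching instants are at least $\tau$ apart. All nodes are reachable from $0$ in the union over a period. So this is a template.

*Step 2: the period map.* Let $\mathcal M_\ell$ map the input histories $\varphi\in\mathcal B^{N_0}$ at time $0$ to the input histories at time $L$. There is a fixed number of switchings in a period, and the only cycles at any time are self-loops. So, by (19), all signals on $[0,L]$ are bounded by $\|\varphi\|$ times a polynomial in $\ell$.

Call an error *negligible* if it is $O(e^{-c\ell})\|\varphi\|$. A negligible error remains so after multiplication by a polynomial in $\ell$. The part of an input that is older than $\ell/8$ contributes negligibly to the current output and to the current history in $\mathcal B$.

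Put $y=P\varphi_1$ and $y_l=M_l(\ell)y$. We claim that the output of node $l$ equals $y_l$, up to a negligible error, on $[(l+\frac12)\ell,L-\ell]$, and up to time $L$ if $l\ge2$. This is trivial for $l=0$, and for $l=1$ it is (19).

Suppose that the claim holds for all indices below $l$. From time $(l-\frac14)\ell$ to $L-\ell$, the output of $l'$ is then, up to a negligible error,
$$y_{a_l}+h_\alpha*\big((y_{b_l}-y_{a_l})\mathbf 1_{[s_l,\infty)}\big).$$
Node $l$ follows this signal until $s_l+\tau_l$, and then follows itself. By (19) and (20), its output on $[(l+\frac12)\ell,L]$ is, up to a negligible error,
$$y_{a_l}+e^{-Qs_l}\Psi(\tau_l)e^{Qs_l}(y_{b_l}-y_{a_l})=y_l.$$
This proves the claim.

At time $L$, the input histories are thus negligibly different from that of $y_G$ at node $1$, from that of $y_l$ at node $l\ge2$, and from zero at node $l'$. Writing $P_1\varphi=P\varphi_1$, we obtain
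$$\|\mathcal M_\ell-\mathcal J_\ell P_1\|=O(e^{-c\ell}),\qquad P_1\mathcal J_\ell=Z(\ell):=e^{Q(G+2)\ell}M_G(\ell),\tag{23}$$
where $\mathcal J_\ell:\mathcal Y\to\mathcal B^{N_0}$ has polynomially bounded norm.

*Step 3: the eigenvalue.* The sequence $k\mapsto\operatorname{tr}Z(k\Theta)$ has the form $\sum_jp_j(k)\zeta_j^k$, with polynomials $p_j$ and distinct $\zeta_j$ of modulus one. Its value at $k=0$ is $\operatorname{tr}M$. If some $p_j$ is nonconstant, the sequence is unbounded. Otherwise it is almost periodic and returns arbitrarily close to $\operatorname{tr}M$. Put $\varrho=|\operatorname{tr}M|/(4d)$. In both cases, there are arbitrarily large $\ell$ for which $Z(\ell)$ has an eigenvalue of modulus at least $3\varrho$.

For such an $\ell$, choose a circle about the origin with radius in $[\varrho,2\varrho]$ and at distance at least $\varrho/(2d+2)$ from the $d$ eigenvalues of $Z(\ell)$. On this circle, the resolvent
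$$(\zeta-\mathcal J_\ell P_1)^{-1}=\zeta^{-1}\big(I+\mathcal J_\ell(\zeta-Z(\ell))^{-1}P_1\big)$$
is polynomially bounded in $\ell$, by Cramer's rule. By (23) and a Neumann series, for large $\ell$ the circle lies in the resolvent set of $\mathcal M_\ell$. The spectral projections of $\mathcal M_\ell$ and $\mathcal J_\ell P_1$ for the exterior of the circle then differ by less than one in norm. So they have the same finite, nonzero rank.

Hence $\mathcal M_\ell$ has an eigenvalue $\mu$ with $|\mu|\ge\varrho$. The inputs generated by an eigenvector satisfy $r(t+L)=\mu r(t)$ on $\mathbb R$, and $x_a=h_\alpha*r_a$ is the required solution. $\square$

### D. Necessity

Multiplying the solution in Lemma 5.2 by $e^{\alpha t}$ gives a solution of (18) with multiplier $\mu e^{\alpha L}$. By Lemma 5.1, each $M\in\Sigma(\Omega)$ therefore satisfies
$$|\operatorname{tr}M|\,e^{\alpha L}\le4d$$
for arbitrarily large $L$. Taking $M=I$ gives $\alpha=0$. Hence $A$ has no eigenvalue with positive real part, and (17) gives $d\ge n_0$.

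The same inequality shows that the trace is bounded on $\Sigma(\Omega)$. By Lemma 3.3, the algebra $\mathfrak A$ generated by $\Omega$ is triangularizable, so it is solvable as a Lie algebra. It is invariant under conjugation by $e^{Q\sigma}$, and differentiation gives $[Q,\mathfrak A]\subset\mathfrak A$. Thus $\mathbb RQ+\mathfrak A$ is also solvable. By Lie's theorem, $Q$ and all elements of $\Omega$ are upper triangular in one complex basis. By (21), this covers $\Psi(t)$ for every $t\ge0$.

For $\operatorname{Re}s>0$, consider
$$\Phi(s)=\int_0^\infty e^{-st}e^{Qt}\Psi(t)dt.$$
This matrix is triangular. Its diagonal entries are the Laplace transforms of $e^{Q_{jj}t}\Psi_{jj}(t)$, and none vanishes identically because $\Psi_{jj}(t)\to1$. So $\Phi(s)$ has rank $d$ for some $s$.

On the other hand, (20) gives
$$\Phi(s)y=P\big[t\mapsto e^{st}\hat h(s)\hat y(s)\big].$$
By (16), $\operatorname{rank}\Phi(s)\le m$. Therefore $n_0\le d\le m$, which is (c). This completes the proof of Theorem 5.1. $\square$

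**Remark 5.1.** Asynchrony is used only in Lemma 5.1. Over one sampling interval, a generalized hold can move the state in all controllable directions, and synchronized neighbors see only the result. Neighbors with unknown phases also see the motion within the interval. On average they see the kernel $h$, whose transform has rank at most $m$.

**Remark 5.2.** Theorem 5.1 concerns exponential convergence under one law of the form (4) for all networks. It does not address designs that know $N$ and $T_c$, gains that vanish with time, or controllers that exchange messages.

## VI. An Example

Consider double integrators, with
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$
Here $n_0=2>1=\operatorname{rank}B$, so no differentiable law solves Problem 2.1. The hold function is
$$\Gamma(s)=\begin{bmatrix}\dfrac{6(\underline T-2s)}{\underline T^3}&\dfrac{4\underline T-6s}{\underline T^2}\end{bmatrix},\qquad0\le s<\underline T.$$
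A unit position correction leaves the final velocity unchanged, but it adds $3/(2\underline T)$ to the velocity halfway through the maneuver. An unsynchronized neighbor may sample this transient, which grows as the sampling becomes faster.

For this plant, a Lipschitz law can be written explicitly. Take $R=4D+1$, choose $q$ and $\bar T$ by the last two inequalities in (10), and let $\phi$ in (11) be the *componentwise median*.

To verify this law, recall that at most $2D$ samples are bad. So each median lies between the smallest and largest good values of its component. The second component of $e^{-At}x$ is the velocity. Hence the velocity components of the $w_i$ obey (6) with $\omega=0$ and decay exponentially.

Now choose convex weights $\beta_l$ on the good samples that reproduce the position median. The difference $\phi(p)-\sum_l\beta_lp_l$ has only a velocity component, which decays exponentially. So the full vectors $w_i$ obey (6) with exponentially decaying $\omega$, and Lemma 3.2 gives (5).

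For instance, if $D=2$ and $\bar T=2\underline T$, each follower steers once every $17$ samples, using the medians of its last $9$ propagated samples. If $\bar T\le\tau/26$, this gives exponential consensus on every network satisfying Assumption 2.2, for any number of followers.

## VII. Conclusion

We have studied exponential leader-following consensus under asynchronous sampling, by laws that know only the dwell time and an in-degree bound of a jointly connected digraph. For stabilizable agents without exponentially unstable modes, a Lipschitz law always exists. A differentiable law of the same class exists exactly when there are at least as many independent inputs as imaginary-axis eigenvalues. This restriction disappears under synchronous sampling.

Our design uses an exact agent model and a generalized hold, and the rate in (7) is conservative. Natural next steps are to allow model errors and to find the corresponding condition for differentiable laws when only relative outputs are measured.
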